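# Saddle Point Attack Costs a Power of the Dimension in Every Polynomial-Round Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of rounds needed to find a local minimum of a non-convex population loss when some worker machines are Byzantine. In the model of Yin, Chen, Ramchandran and Bartlett, gradients can be estimated with an error $\Delta$ that is essentially independent of the dimension $d$. Their algorithm ByzantinePGD nevertheless tolerates negative curvature of order $d^{1/5}\Delta^{2/5}$. Exhaustive search achieves $O(\Delta^{1/2})$.

We prove that no protocol with polynomially many rounds comes within a factor $d^{o(1)}$ of exhaustive search. Coming within a polylogarithmic factor takes $\exp(d^{\Omega(1/\log\log d)})$ rounds. The bounds are unconditional. They hold when the data are i.i.d., the master remembers who sent each message, and the Byzantine machines only replace their own data before the first round. Lower bounds for inexact gradient oracles do not carry over to this model: we give a polynomial-round protocol with tolerance $O(d^{1/5}\Delta^{1/2})$, which is below the oracle threshold.

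## 1 Introduction

In distributed learning, a master machine fits a model by collecting gradients from workers that hold the data. Some workers may be Byzantine, meaning that they send arbitrary messages. If the loss is non-convex, these workers can try to make a saddle point look like a local minimum. Yin et al. [1] named this strategy *saddle point attack*.

Their defense has two layers. A robust aggregator turns the $m$ messages of each round into one vector within distance $\Delta$ of the population gradient. An optimizer, ByzantinePGD, then treats this vector as the answer of an inexact oracle. With sub-Gaussian gradients, $n$ samples per machine and $m\ge d$ machines, one can take $\Delta=\widetilde O(1/\sqrt n)$. The output has gradient norm $O(\Delta)$, but its Hessian is only guaranteed to be bounded below by $-\widetilde O(d^{1/5}\Delta^{2/5})$. Whether this is statistically optimal is left open in [1, Section 5.3].

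In this paper we ask whether the power of $d$ belongs to the learning problem or only to the two-layer design. Byzantine machines are more constrained than an adversarial oracle, for two reasons.

- **The master has memory.** It can compare the messages of one worker across rounds. For the loss $F(w)+\langle z,w\rangle$, for example, the noise cancels in the difference of two messages, and a majority vote recovers gradient differences exactly.
- **The noise is fixed in advance.** An attack must hide within the fluctuations of the normal machines. These are gradients of fixed functions, their mean is smooth, and their variance is bounded at every point the master might query.

### 1.1 Our Contributions

We show that these constraints help the master, but that they do not remove the power of $d$. In the informal statements, a quarter of the machines are Byzantine, $d^{6/5}\le m\le \mathrm{poly}(d)$, and the Hessian is $1$-Lipschitz.

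**The lower bound.** Our main result applies to every protocol, with no limit on computation.

**Theorem 1** (Informal; see Section 4.2). *Let $\log(dm)\le\kappa\le d^{c}$, where $c>0$ is an absolute constant, and let $\varepsilon\asymp\kappa/\sqrt n$. Finding a point with gradient norm at most $\varepsilon$ and Hessian bounded below by $-\sqrt\varepsilon$ requires more than $\kappa^{d^{c/\log\kappa}}$ rounds. In particular, for $A\ge2$, a protocol with $d^A$ rounds and gradient accuracy $O(\Delta)$ must tolerate negative curvature $d^{\Omega(1/\log A)}\Delta^{1/2}$.*

The hard instances have bounded condition number and a single hidden escape direction. That direction is a random product tensor. The main work is to build one noise distribution that is small everywhere and masks all product directions at once.

**The upper bound.** With only an inexact oracle and polynomially many queries, the best curvature tolerance is $d^{1/4}\Delta^{1/2}$ up to logarithms [3, 4]. A master with memory does better.

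**Theorem 2** (Informal; see Section 5.2). *Polynomially many rounds suffice to find a point with gradient norm at most $4\Delta$ and Hessian bounded below by $-O(d^{1/5}\Delta^{1/2})$.*

So the exponent $2/5$ of $\Delta$ in [1] can be raised to $1/2$, and the factor $d^{1/5}$ cannot be replaced by $d^{o(1)}$. We do not determine the best exponent of $d$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a linear or multilinear map. The Frobenius and Schatten norms are $\|\cdot\|_F$ and $\|\cdot\|_{q}$, and $\mathrm D^j$ is the $j$-th derivative. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Related Work

| Result | Master uses | Rounds | Curvature tolerance |
|---|---|---|---|
| Yin et al. [1] | inexact oracle | $\widetilde O(\Delta^{-2})$ | $\widetilde O(d^{1/5}\Delta^{2/5})$ |
| Jin et al. [3], Gong et al. [4] | inexact oracle | polynomial | $\widetilde\Theta(d^{1/4}\Delta^{1/2})$ |
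| Exhaustive search | inexact oracle | exponential | $O(\Delta^{1/2})$ |
| **This work, upper bound** | all messages | polynomial | $O(d^{1/5}\Delta^{1/2})$ |
| **This work, lower bound** | all messages | $d^A$ | at least $d^{\Omega(1/\log A)}\Delta^{1/2}$ |

*Table 1: Second-order guarantees in the regime of Section 1.1.*

**Inexact oracles.** Jin et al. [3] find $(\varepsilon,\sqrt\varepsilon)$-second-order stationary points under gradient error $\varepsilon/\sqrt d$. They also prove a superpolynomial lower bound for perturbed function values, which Gong et al. [4] extend to perturbed gradients at error $\widetilde\Theta(\varepsilon/\sqrt d)$. These are the closest earlier lower bounds. We take from them the plan of hiding a random direction behind an uninformative region. Their adversary controls the only function that the algorithm sees, and Theorem 2 shows that their threshold does not hold in the distributed model.

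**Byzantine-robust distributed learning.** Gaucher et al. [9] show that the oracle reduction gives order-optimal error for gradient descent on heterogeneous data. Karimireddy et al. [8] show that history matters for stochastic gradients. Allen-Zhu et al. [5] use history to escape saddle points, given fresh samples whose noise is bounded in Euclidean norm. Ghosh et al. [6] assume that local Hessians are close to the global one. The assumptions of [1] control the gradient noise in each direction separately, and place only a weak condition on sample Hessians.

**Robust statistics.** Li et al. [7] obtain dimension-independent second-order guarantees under data poisoning, assuming that the sample Hessians have bounded covariance. They give statistical query evidence that about $d^2$ samples are needed, and suggest that approximating gradients alone is insufficient. For $n=1$, our lower bound shows unconditionally that gradient concentration alone is insufficient for polynomial-query algorithms, even with any polynomial number of samples.

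**Techniques.** The projection $\Pi$ in our construction is the product test analyzed by Harrow and Montanaro [10]. The exponential weights in Lemma 1 follow the method of Combes and Thomas [11]. The radial compression is from Carmon et al. [12], and hiding a mean shift by contamination is standard [2, 13]. Our protocol combines smoothing, as in [3], with a search for disagreement of the kind used in eluder-dimension arguments [14].

## 3 Problem Setup

Each of $m$ machines holds $n$ independent samples from an unknown distribution $\mathcal D$. The population loss on $\mathbb R^d$ is $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$, and $F_i$ is the empirical loss of machine $i$. We write $F_0=F(0)$ and $F^*=\inf F$. An unknown set $\mathcal B$ of $\alpha m\ge1$ machines, with $\alpha<1/2$, is Byzantine. The set $\mathcal B$ is chosen independently of the data.

**Definition 1** (Protocol). In each of $T$ rounds, the master broadcasts a point $w$ and machine $i$ replies with a vector $g_i(w)$. This vector equals $\nabla F_i(w)$ for $i\notin\mathcal B$ and is arbitrary otherwise. The queries and the final output are measurable functions of the master's randomness and of all earlier replies, labeled by sender.

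**Definition 2** (Second-order stationarity). A point $w$ is an $(\epsilon_g,\epsilon_H)$-SOSP of $F$ if $\|\nabla F(w)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2F(w))\ge-\epsilon_H$.

We work under Assumptions 1–3 of [1], collected here.

**Assumption 1.** The function $F$ is $L_F$-smooth and $\rho$-Hessian Lipschitz. Each $f(\cdot;z)$ is $L$-smooth. The gradients are $\zeta$-sub-Gaussian: for all $w,y$,
$$\mathbb E\exp\langle y,\nabla f(w;z)-\nabla F(w)\rangle\le\exp(\zeta^2\|y\|^2/2).$$

The guarantees of [1] depend on $L$ only logarithmically, so $L$ may be polynomially larger than $L_F$.

## 4 A Saddle Point Attack on Every Protocol

### 4.1 Construction

For a unit vector $v$, the function
$$\frac12\|x\|^2-\frac{\langle v,x\rangle^2}{1+\|x\|^2}\tag{1}$$
has a saddle point at the origin, with escape direction $v$. If $v$ is uniformly random, its gradient at any $T$ fixed points is within $O(\sqrt{\log T/d})$ of $x$, with high probability. An inexact oracle can therefore answer $x$ and reveal nothing. After rescaling, this is the mechanism behind the threshold of [3, 4].

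In the distributed model we need a map $\Psi$ into a Euclidean space. The noise in a sample loss will be proportional to $\langle g,\Psi(x)\rangle$ for a Gaussian vector $g$, so the gradient noise is governed by the Lipschitz constant of $\Psi$. Byzantine machines can conceal a small shift in the mean of $g$. We therefore want the second term of (1) to look like $\langle a,\Psi(x)\rangle$ for a unit vector $a$.

The choice $\Psi(x)=x\otimes x$ represents every direction $v$, but its Lipschitz constant is of order one. Squaring and clipping each coordinate gives a small Lipschitz constant, but it offers only $d$ directions, which the master can test one by one. Product tensors give us both many directions and a small Lipschitz constant.

**Parameters.** Set $c=10^{-6}$. Let $d$ be sufficiently large and $\log d\le\kappa\le d^c$. Let $k$ and $q$ be the smallest even integers with $k\ge44032\log\kappa$ and $q\ge\log_2(2d)$. Put
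$$p=\lfloor d^{1/k}\rfloor,\qquad\beta=\kappa^{-3},\qquad\tau=e^{-k/512}.$$

**The product.** Identify $\mathcal E=(\mathbb R^p)^{\otimes k}$ with a subspace of $\mathbb R^d$, and let $\mathcal H=\mathcal E\otimes\mathcal E$. Let $\mathrm{Sw}_i$ exchange the $i$-th tensor factors of the two copies of $\mathcal E$. Define
$$\Pi=\prod_{i=1}^k\frac{I+\mathrm{Sw}_i}{2},\qquad J_xy=\Pi(x\otimes y),\qquad M_x=\begin{pmatrix}0&J_x^\top\\J_x&0\end{pmatrix}\ \text{on }\mathcal E\oplus\mathcal H.$$
Then $\Pi$ is an orthogonal projection and $J_xy=J_yx$. The symmetric matrix $M_x$ is linear in $x$, has rank at most $2d$, and satisfies $\|M_x\|=\|J_x\|\le\|x\|$.

Let $u=(u_1,\dots,u_k)$ consist of independent uniform unit vectors in $\mathbb R^p$. Put $v_u=u_1\otimes\dots\otimes u_k$ and $a_u=v_u\otimes v_u$. Since $\Pi a_u=a_u$,
$$\langle a_u,\Pi(z\otimes z)\rangle=\langle v_u,z\rangle^2.\tag{2}$$
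So $\Pi$ preserves every product signal. For independent uniform unit vectors $x,y$, on the other hand, $\mathbb E\|J_xy\|^2=((p+1)/2p)^k$ is exponentially small.

**The mask.** There are still points where $\|J_x\|$ is large. We move them with a proximal map. Define
$$\phi(z)=\operatorname{tr}\big[(M_z/\beta)^q\big],\qquad R(y)=\arg\min_{z\in\mathcal E}\ \tfrac12\|z-y\|^2+\phi(z),\qquad s(x)=\frac{\mathrm{proj}_{\mathcal E}\,x}{\sqrt{1+\|x\|^2}},$$
$$\Psi(x)=\Pi\big(R(s(x))\otimes R(s(x))\big).$$
The difficulty is that $R$ may have large higher derivatives, whereas the population loss must have a Lipschitz Hessian. We show that these derivatives are almost invisible in the direction $v_u$, except on a set that is very hard to find.

**Proposition 1.** *The map $\Psi$ satisfies $\|\mathrm D\Psi\|\le2\beta$ and $\|\mathrm D^2\Psi\|\le d$ everywhere. There are an absolute constant $C_1\ge1$, functions $G_u:\mathbb R^d\to\mathbb R$ and open sets $\Omega_u\subseteq\mathbb R^d$ such that, with $c_1=1/(4C_1)$:*

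1. *$G_u$ is $C_1$-smooth and $C_1$-Hessian Lipschitz, $G_u(0)=0$, and $G_u\ge-4$.*
2. *$G_u(x)=\frac12\|x\|^2-\langle a_u,\Psi(x)\rangle$ for all $x\in\Omega_u$.*
3. *$\Omega_u$ contains no $(c_1,c_1)$-SOSP of $G_u$.*
4. *For every fixed $x$, we have $\mathbb P_u(x\notin\Omega_u)\le e^{-kp/100}$.*

The proof is in Appendix A.

### 4.2 Lower Bound

**Theorem 3** (Round complexity). *There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$ and $\rho,\zeta>0$, and suppose that*
$$\log(dm)\le\kappa\le d^c,\qquad0<\varepsilon\le\kappa\,\frac{\alpha\zeta}{\sqrt n}.$$
*There are a loss $f$ and a family of distributions that satisfy Assumption 1 with*
$$L_F=C\sqrt{\rho\varepsilon},\qquad L=C(dnm)^3\sqrt{\rho\varepsilon},\qquad F_0-F^*\le C\varepsilon^{3/2}\rho^{-1/2},$$
*such that every protocol with*
$$T\le\kappa^{\,d^{c/\log\kappa}}$$
*rounds outputs an $(\varepsilon,\sqrt{\rho\varepsilon})$-SOSP with probability at most $1/10$, for some distribution in the family and some attack. In this attack $\mathcal B$ is uniformly random. The Byzantine machines only replace their own data, without seeing any other data, and then follow the protocol.*

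The proof is in Appendix B. Two choices of $\kappa$ are of particular interest.

**Corollary 1.** *Let $m\le\mathrm{poly}(d)$ and let $d$ be large. Consider finding an $(\varepsilon,\sqrt{\rho\varepsilon})$-SOSP with $\varepsilon=\kappa\alpha\zeta/\sqrt n$.*

1. *For every fixed $A\ge1$, no protocol with $d^A$ rounds achieves $\kappa=d^b$, where $b=c/(2\log(A/c))$.*
2. *Achieving $\kappa=(\log d)^{O(1)}$ requires $\exp(d^{\Omega(1/\log\log d)})$ rounds.*

For the first part, the bound on $T$ is $d^{\,be^{c/b}}$, and $be^{c/b}=A\cdot\frac{A/c}{2\log(A/c)}\ge A$. For the second, apply Theorem 3 with $\max\{\kappa,\log(dm)\}$ in place of $\kappa$.

The proof shows that the sample losses, as functions on an open set, are nearly independent of the hidden direction. Theorem 3 therefore remains true if each round reveals the value and all derivatives of every sample loss at the query point. It also covers local computation, provided that $T$ counts all points at which any machine evaluates a loss. Some black-box restriction is necessary, since otherwise the workers could upload their data in one round.

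## 5 Beyond Inexact Gradient Oracles

We use the following statistical input. Let $\mathcal G^*=[m]\setminus\mathcal B$, and let $\widehat g(w)$ be the output of iterative filtering applied to $g_1(w),\dots,g_m(w)$.

**Proposition 2** ([1], Theorem 5 and Appendix F.2). *Suppose that Assumption 1 holds and $\alpha\le1/4$. Let $\mathcal W$ be a ball of diameter $D$, and let*
$$\Delta=C\zeta\Big(\sqrt{\frac\alpha n}+\frac{d^{3/5}}{\sqrt{nm}}\Big)\sqrt{\log(2+nmDL)}.$$
*With probability $1-o(1)$, the following hold everywhere on $\mathcal W$:*
$$\|\widehat g-\nabla F\|\le\Delta,\tag{3}$$
$$\frac1m\sum_{i\in\mathcal G^*}(\nabla F_i-\nabla F)(\nabla F_i-\nabla F)^\top\preceq\frac{\Delta^2}{\alpha}I,\tag{4}$$
$$\Big\|\frac1{|\mathcal G^*|}\sum_{i\in\mathcal G^*}\nabla F_i-\nabla F\Big\|\le d^{-1/10}\Delta.\tag{5}$$

Here (3) is the cited theorem. Bounds (4) and (5) are the two uniform estimates in its proof, applied to the normal machines. We have enlarged the $d^{1/2}$ of [1] to $d^{3/5}$ in order to state (5). This changes $\Delta$ by only a constant factor when $m\ge d^{6/5}/\alpha$.

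### 5.1 Algorithm

Put $\mu=\sqrt{\rho\Delta}$, $K=d^{1/5}$, $r_0=\sqrt{\Delta/\rho}$, $r=Kr_0$ and $\gamma=24K\mu$. Starting at $w=0$, the master repeats the following steps.

1. If $\|\widehat g(w)\|>3\Delta$, it moves to $w-\widehat g(w)/L_F$.
2. Otherwise it computes $\widehat H=\mathsf{CrossCheck}(w)$. If $\lambda_{\min}(\widehat H)\ge-2\gamma$, it outputs $w$. If not, it moves a distance $\gamma/\rho$ along a bottom eigenvector of $\widehat H$.

The routine $\mathsf{CrossCheck}(w)$ estimates the Hessian in two phases. For a vector field $g$, write
$$\partial_tg(y)=\frac{g(w+ty)-g(w-ty)}{2t}.$$

**Random probes.** Draw independent uniform unit vectors $y_1,\dots,y_S$ and query the points $w\pm ry_s$. Let $W=\sum_sy_sy_s^\top$. For a list of vectors $\xi=(\xi_s)$, define the least-squares fit $\mathrm{LS}(\xi)=\sum_s\xi_sy_s^\top W^{-1}$. For each machine, record
$$Z_i=\mathrm{LS}\big((\partial_rg_i(y_s))_s\big),\qquad\xi_{i,s}=\partial_rg_i(y_s)-\partial_r\widehat g(y_s).$$

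**Targeted tests.** To *test* a unit vector $v$ is to query $w\pm r_0v$. Let $b=2\mu/(K\sqrt\alpha)$. Call a pair $(H,\mathcal G)$ *admissible* if $H$ is symmetric, $|\mathcal G|=(1-\alpha)m$, and
$$\frac1m\sum_{i\in\mathcal G}\xi_{i,s}\xi_{i,s}^\top\preceq b^2I\quad\text{for all }s,\tag{6}$$
$$\Big\|H-\frac1{|\mathcal G|}\sum_{i\in\mathcal G}Z_i\Big\|\le6K\mu,\tag{7}$$
$$\|Hv-\partial_{r_0}\widehat g(v)\|\le2\mu\quad\text{for every tested }v.\tag{8}$$
While two admissible pairs satisfy $\|H-H'\|>\gamma$, test an eigenvector of $H-H'$ whose eigenvalue has the largest absolute value. Then return any admissible $H$.

The search over admissible pairs uses no communication. We do not claim that it is computationally efficient.

### 5.2 Convergence Guarantees

**Theorem 4** (Cross-checking). *Suppose that Assumption 1 holds and $\alpha\le1/4$. Suppose also that (3)–(5) hold on the ball of radius $2(F_0-F^*)/\Delta+r$ about the origin. Let $E=1+(F_0-F^*)\sqrt\rho\,\Delta^{-3/2}$ and $S=\lceil32d^2\log(4E/\delta)\rceil$. With probability at least $1-\delta$, the protocol outputs a*
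$$\big(4\Delta,\ 72\,d^{1/5}\sqrt{\rho\Delta}\big)\text{-SOSP}$$
*within $O(L_F(F_0-F^*)/\Delta^2+ES)$ rounds.*

*If $\mathsf{CrossCheck}$ is replaced by an exhaustive search with $2\cdot5^d$ rounds per call, and $\gamma=8\mu$, then (3) alone gives a $(4\Delta,24\sqrt{\rho\Delta})$-SOSP.*

The proof is in Appendix C. The last statement is a routine analogue of the exponential-query algorithm in [3], and we include it as a benchmark.

### 5.3 Comparison and Optimality

Take $\alpha=1/4$, $\rho=\zeta=1$ and $4d^{6/5}\le m\le\mathrm{poly}(d)$, so that $\Delta=\widetilde O(1/\sqrt n)$. Table 2 shows how many samples per machine are needed to reach an $(\varepsilon,\sqrt\varepsilon)$-SOSP for a small constant $\varepsilon$.

| Protocol | Samples per machine |
|---|---|
| ByzantinePGD [1] | $\widetilde O(d)$ suffice |
| Cross-checking | $\widetilde O(d^{4/5})$ suffice |
| Any protocol with $d^A$ rounds | $d^{\Omega(1/\log A)}$ are necessary |
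| Exhaustive search | $\widetilde O(1)$ suffice |

*Table 2: Local sample size for constant accuracy.*

The gap between the last two rows is caused by the Byzantine machines. Without them, and with $m\ge d^3$, averaging has error $\widetilde O(1/(d\sqrt n))$. Finite differences along the coordinate axes then estimate the Hessian to within $\widetilde O(n^{-1/4})$ in $2d$ rounds.

## 6 Conclusion

A master that compares each worker's messages across rounds can beat every polynomial-query algorithm based on an inexact gradient oracle. It must still lose a power of the dimension unless it uses superpolynomially many rounds, even against a one-time poisoning of the data.

Our exponents are far apart. The proof gives $c=10^{-6}$, so Theorem 3 is a statement about growth rates. We do not know whether the exponent $\Omega(1/\log A)$ must decay with $A$, that is, whether each factor $d^{\delta}$ can be achieved with some polynomial number of rounds.

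# Appendix

## A Proof of Proposition 1

Let $\Lambda=2q/\beta$. Since $\kappa\ge\log d$, we may assume that $\kappa$ exceeds any given absolute constant. Then $12\le q\le2\kappa$, $\Lambda\le\kappa^5$, $\tau\le\kappa^{-86}$ and $k\le45000\log\kappa$. Also $d^{c/\log\kappa}\ge e$ and $d^{1/k}\ge(d^{c/\log\kappa})^{22}$. Hence
$$\Lambda^{17}\tau\le1/\kappa,\qquad p\ge\max\{32,\ d^{c/\log\kappa}\}.\tag{9}$$

Write $v=v_u$. Let $P_i$ be the projection on $\mathcal E$ that applies $u_iu_i^\top$ to the $i$-th factor. The $P_i$ commute, and $\mathsf N=\sum_iP_i$ satisfies $\mathsf Nv=kv$. Let $Q$ be the spectral projection of $\mathsf N$ onto the eigenvalues that are at least $k/2$.

The first lemma says that a short product beginning with $M_v$ is small unless every factor overlaps the range of $Q$. The second says that a fixed vector rarely has such an overlap.

**Lemma 1.** *If $w_1,\dots,w_7\in\mathcal E$ have norm at most $1$, then*
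$$\|M_vM_{w_1}\cdots M_{w_7}\|\le\prod_{i=1}^7\|Qw_i\|+7\tau^4.$$

**Lemma 2.** *For every fixed $z\in\mathcal E$ with $\|z\|\le1$, we have $\mathbb P_u(\|Qz\|\ge\tau)\le e^{-kp/100}$.*

We prove them in Appendices A.1 and A.2.

**The proximal map.** The function $\phi(z)=\|M_z/\beta\|_q^q$ is a nonnegative convex polynomial. So $R=(I+\nabla\phi)^{-1}$ is smooth, with $R(0)=0$ and $\mathrm DR=(I+\nabla^2\phi(R))^{-1}$. In particular, $\|\mathrm DR\|\le1$ and $\mathrm DR(0)=I$.

From now on let $z=R(y)$ with $\|y\|\le1$. Then $\|z\|\le1$. Comparing the proximal objective at $z$ and at $0$ gives $\phi(z)\le1/2$, so
$$\|J_z\|\le\|M_z\|_q\le\beta.\tag{10}$$
For a unit vector $w$, the rank bound gives $\|M_w\|_q\le(2d)^{1/q}\le2$.

The derivative $\mathrm D^j\phi(z)[w_1,\dots,w_j]$ is $\beta^{-q}$ times a sum of at most $q^j$ traces. Each is the trace of a product that contains every $M_{w_i}$ once and $M_z$ in the other $q-j$ positions. Hölder's inequality for Schatten norms gives $\|\mathrm D^j\phi(z)\|\le\Lambda^j$ for $j\le4$. Differentiating the identity $R+\nabla\phi(R)=\mathrm{id}$ two and three times now gives
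$$\|\mathrm D^2R(y)\|\le\Lambda^3,\qquad\|\mathrm D^3R(y)\|\le\Lambda^4+3\Lambda^6\le4\Lambda^6.\tag{11}$$

The map $s$ takes values in the unit ball and satisfies $\|\mathrm Ds\|\le1$ and $\|\mathrm D^2s\|,\|\mathrm D^3s\|\le C$. Since $\mathrm D\Psi=2J_z\,\mathrm DR\,\mathrm Ds$, (10) gives $\|\mathrm D\Psi\|\le2\beta$. By (11), $\|\mathrm D^2\Psi\|\le C\Lambda^3\le C\kappa^{15}\le d$.

**Derivatives in the hidden direction.** Suppose that $\|Qz\|\le2\tau$. We claim that, for $0\le j\le3$ and unit vectors $w_i$,
$$|\mathrm D^{j+1}\phi(z)[v,w_1,\dots,w_j]|\le23\,\Lambda^{11}\tau^4.\tag{12}$$
Rotate each trace so that its product begins with $M_v$. At least four of the next seven factors equal $M_z$. By Lemma 1, the product of the first eight factors has operator norm at most $(2\tau)^4+7\tau^4=23\tau^4$. Its rank is at most $2d$, so its Schatten $(q/8)$-norm is at most $2^8\cdot23\tau^4$.

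The Schatten $q$-norms of the other $q-8$ factors have product at most $\beta^{q-8}(2/\beta)^3$. By Hölder's inequality, each trace contributes at most $(2/\beta)^{11}\cdot23\tau^4$ after multiplication by $\beta^{-q}$. There are at most $q^4$ traces, which proves (12).

**The functions $G_u$.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define
$$h(z)=\chi\big(\|Qz\|^2/\tau^2\big)\,\langle v,\nabla\phi(z)\rangle,\qquad\ell(x)=\langle v,s(x)\rangle-h(R(s(x))),$$
$$G_u(x)=\tfrac12\|x\|^2-\ell(x)^2,\qquad\Omega_u=\{x:\|QR(s(x))\|<\tau\}.$$

*Property 1.* The cutoff factor in $h$ vanishes when $\|Qz\|\ge2\tau$, and its $j$-th derivative has norm at most $C\tau^{-j}$ for $j\le3$. By (12) and the product rule, $h$ and its first three derivatives are bounded by $C\Lambda^{11}\tau$ at the points $z$ under consideration. By (11) and (9), the function $h\circ R\circ s$ and its first three derivatives are bounded by $C\Lambda^{17}\tau\le1$. Hence $|\ell|\le2$, and the first three derivatives of $\ell$ are bounded by an absolute constant. Property 1 follows.

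*Property 2.* Let $x\in\Omega_u$ and $z=R(s(x))$. The cutoff equals $1$ and $s(x)=z+\nabla\phi(z)$, so $\ell(x)=\langle v,z\rangle$. Now apply (2).

*Property 3.* The origin lies in $\Omega_u$, with $\ell(0)=0$ and $\nabla\ell(0)=v$. Thus $\nabla^2G_u(0)=I-2vv^\top$. By Property 2, $\|\nabla G_u(x)-x\|\le2\beta\le c_1$ on $\Omega_u$. So any $x\in\Omega_u$ with $\|\nabla G_u(x)\|\le c_1$ has $\|x\|\le2c_1$. At such a point,
$$v^\top\nabla^2G_u(x)v\le-1+2c_1C_1=-\tfrac12<-c_1.$$

*Property 4.* The vector $R(s(x))$ has norm at most $1$ and does not depend on $u$. Apply Lemma 2. ∎

### A.1 Proof of Lemma 1

Let $\lambda=1/32$ and $U=e^{\lambda\mathsf N}$. We first show that, for $|t|\le1$,
$$\|\Pi(U^t\otimes U^{-t})\|=\cosh(2t\lambda)^{k/2}\le e^{\lambda^2k}.\tag{13}$$
The operator is a tensor product of $k$ operators on $\mathbb R^p\otimes\mathbb R^p$. For the $i$-th one, choose an orthonormal basis $(e_j)$ that contains $u_i$. The operator is block diagonal on the spaces $\operatorname{span}\{e_j\otimes e_l,\,e_l\otimes e_j\}$. If exactly one of $e_j,e_l$ equals $u_i$, the block is
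$$\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\begin{pmatrix}e^{t\lambda}&0\\0&e^{-t\lambda}\end{pmatrix},$$
whose norm is $\cosh(2t\lambda)^{1/2}$. Every other block has norm $1$. This proves (13).

Let $\widehat U=U\oplus(U^{1/2}\otimes U^{1/2})$ on $\mathcal E\oplus\mathcal H$. We claim that, if $t_1,t_2,t_3\in[-1,1]$ sum to zero, then
$$\|\widehat U^{t_2}M_{U^{t_1}w}\widehat U^{t_3}\|\le e^{\lambda^2k}\|w\|.\tag{14}$$
Since $U^{1/2}\otimes U^{1/2}$ commutes with $\Pi$, the lower left block sends $y$ to $\Pi(U^t\otimes U^{-t})(w\otimes y)$, where $t=(t_1-t_3)/2$. The transpose of the upper right block has the same form, with $t_2$ and $t_3$ exchanged. So (13) gives (14).

Now let $1\le l\le7$, and let $x_1,\dots,x_l$ have norm at most $1$, with $Qx_l=0$. Then $\|Ux_l\|\le e^{\lambda k/2}$. Using $Uv=e^{\lambda k}v$, write
$$M_vM_{x_1}\cdots M_{x_l}=e^{-\lambda k}\,\big(M_{Uv}\widehat U^{-1}\big)\Big(\prod_{i<l}\widehat UM_{x_i}\widehat U^{-1}\Big)\big(\widehat UM_{U^{-1}(Ux_l)}\big).$$
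Applying (14) to each of the $l+1$ factors gives
$$\|M_vM_{x_1}\cdots M_{x_l}\|\le e^{-\lambda k/2+8\lambda^2k}=e^{-k/128}=\tau^4.\tag{15}$$

Finally, by telescoping,
$$M_vM_{w_1}\cdots M_{w_7}=M_v\prod_{i=1}^7M_{Qw_i}+\sum_{l=1}^7M_v\Big(\prod_{i<l}M_{Qw_i}\Big)M_{(I-Q)w_l}\Big(\prod_{i>l}M_{w_i}\Big).$$
The first term has norm at most $\prod_i\|Qw_i\|$. By (15), each of the other seven has norm at most $\tau^4$. ∎

### A.2 Proof of Lemma 2

Let $t=\lfloor p/32\rfloor$, so that $t\ge p/64$. A coordinate of a uniform unit vector in $\mathbb R^p$ has $2t$-th moment
$$\prod_{j=0}^{t-1}\frac{2j+1}{p+2j}\le(2t/p)^t\le16^{-t}.$$
For fixed $y\in\mathcal E$, we have $\|P_iy\|^2=u_i^\top Au_i$ for a positive semidefinite matrix $A$ of trace $\|y\|^2$. Diagonalizing $A$ and using Minkowski's inequality gives $\mathbb E\|P_iy\|^{2t}\le16^{-t}\|y\|^{2t}$.

Apply this successively to the independent vectors $u_i$ with $i\in\mathcal I$, where $|\mathcal I|=k/2$. It follows that $\|\prod_{i\in\mathcal I}P_iz\|^2$ has $L^t$ norm at most $4^{-k}$. Since
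$$Q\preceq\sum_{|\mathcal I|=k/2}\ \prod_{i\in\mathcal I}P_i,$$
the variable $\|Qz\|^2$ has $L^t$ norm at most $2^{-k}$. By Markov's inequality,
$$\mathbb P_u(\|Qz\|^2\ge\tau^2)\le(2^{-k}e^{k/256})^t\le e^{-kp/100}.\qquad∎$$

## B Proof of Theorem 3

**The learning problem.** Set
$$\varrho=\frac{C_1}{c_1}\sqrt{\frac\varepsilon\rho},\qquad V=\frac{\rho\varrho^3}{C_1},\qquad\theta=\frac\alpha\kappa,\qquad\sigma=\frac{\sqrt n}\theta,\qquad B=1+10d\sqrt{nm}.$$
A data point is a pair $(u,g)$ with $g\in\mathcal H$, and its loss is
$$f(w;(u,g))=V\Big[G_u(w/\varrho)+\sigma\,\mathbf 1\{\|g\|\le B\}\,\langle g,\Psi(w/\varrho)\rangle\Big].$$
Under $\mathcal D_u$, the first component equals $u$ and $g\sim N(0,I)$. By symmetry, $F(w)=VG_u(w/\varrho)$.

We have $V/\varrho=C_1\varepsilon/c_1^2$, $V/\varrho^2=\sqrt{\rho\varepsilon}/c_1$ and $V/\varrho^3=\rho/C_1$. By Property 1 of Proposition 1, $F$ is $\rho$-Hessian Lipschitz, and $L_F$ and $F_0-F^*$ are as stated. By Property 3,
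$$\varrho\,\Omega_u\text{ contains no }(\varepsilon,\sqrt{\rho\varepsilon})\text{-SOSP of }F.\tag{16}$$

The truncated vector $\bar g=g\mathbf 1\{\|g\|\le B\}$ is $1$-sub-Gaussian, because
$$\mathbb Ee^{\langle y,\bar g\rangle}=\mathbb E\cosh\langle y,\bar g\rangle\le\mathbb E\cosh\langle y,g\rangle=e^{\|y\|^2/2}.$$
So $\nabla f$ is sub-Gaussian with parameter
$$\frac V\varrho\cdot\sigma\cdot2\beta\le\frac{2C_1}{c_1^2}\cdot\frac\zeta\kappa\le\zeta.$$
Each sample loss is $(V/\varrho^2)(C_1+\sigma Bd)$-smooth. Since $\sigma\le dm\sqrt n$, this is at most $C(dnm)^3\sqrt{\rho\varepsilon}$. Thus Assumption 1 holds.

**The attack.** If machine $i$ holds the data $(u,g_{ij})_{j\le n}$, put $X_{ij}=g_{ij}-a_u/\sigma$ and $X_i=(X_{ij})_{j\le n}$. For a normal machine, $X_i$ is Gaussian with identity covariance and a mean of norm $\theta$. Let $\nu_u$ be its density, and let $\nu_0$ be the standard Gaussian density.

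Mark each machine independently with probability $\alpha'=\alpha/100$. A marked machine replaces its data so that $X_i$ has density proportional to $(\nu_0-(1-\alpha')\nu_u)_+$. If at most $\alpha m$ machines are marked, extend the marked set uniformly at random to a set $\mathcal B$ of size $\alpha m$. Otherwise cancel the attack and choose $\mathcal B$ uniformly. By Markov's inequality, cancellation has probability at most $1/100$.

Consider the same experiment without the cancellation rule. The $X_i$ are then independent, with a common density $\nu'$. Let $\eta=\int((1-\alpha')\nu_u-\nu_0)_+$. The replacement density has normalizing constant $\alpha'+\eta$. So $\nu'\le\nu_0$ wherever $\nu_0\ge(1-\alpha')\nu_u$, and $\nu'=(1-\alpha')\nu_u$ elsewhere. The total variation distance between $\nu'$ and $\nu_0$ is therefore $\eta$.

Under $\nu_u$, the variable $\log(\nu_u/\nu_0)$ has law $N(\theta^2/2,\theta^2)$. Hence
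$$\eta\le\mathbb P\big(N(\theta^2/2,\theta^2)>\alpha'\big)\le\mathbb P\big(N(0,1)>\kappa/200\big)\le e^{-\kappa^2/80000}.$$
Since $m\le e^\kappa$, we have $m\eta\le1/100$.

Now draw $u$ at random. The law of $(u,X_1,\dots,X_m)$ after the attack is within total variation distance $2/100$ of a *reference experiment*, in which the $X_{ij}$ are i.i.d. standard Gaussian and independent of $u$. In both experiments, every machine answers honestly using the data $(u,X_{ij}+a_u/\sigma)$.

**The reference experiment.** Since $\dim\mathcal H\le d^2$, Markov's inequality shows that $\sum_{i,j}\|X_{ij}\|^2\le100nmd^2$ with probability at least $99/100$. As $\sigma\ge1$, no sample is then truncated. By Property 2, every sample loss then agrees on the open set $\varrho\,\Omega_u$ with
$$f^0_{ij}(w)=V\Big[\tfrac12\|w/\varrho\|^2+\sigma\langle X_{ij},\Psi(w/\varrho)\rangle\Big].$$
These functions do not depend on $u$.

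Run the protocol on the losses $f^0_{ij}$. Its $T$ queries and its output are independent of $u$. By (9), $T\le\kappa^p$. By Property 4, all $T+1$ points lie in $\varrho\,\Omega_u$, except with probability at most
$$(T+1)e^{-kp/100}\le2\kappa^p\kappa^{-440p}\le1/100.$$
When both events hold, induction on the rounds shows that the run on the actual losses has the same transcript and the same output. By (16), this output is not an $(\varepsilon,\sqrt{\rho\varepsilon})$-SOSP.

The success probability under the attack, averaged over $u$, is therefore at most $4/100$. So it is at most $1/10$ for some $u$. ∎

## C Proof of Theorem 4

The following lemma limits the number of nearly orthogonal directions in which the workers' Hessian estimates can disagree.

**Lemma 3.** *Let $A_i\in\mathbb R^{d\times d}$ satisfy $\sum_iA_iA_i^\top\preceq\Gamma I$ and $\|\sum_it_iA_i\|_F^2\le\Gamma\|t\|^2$ for every $t$. Let $v_1,\dots,v_N$ be unit vectors with $|\langle v_j,v_l\rangle|\le\eta$ for $j\ne l$. Then*
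$$\frac1N\sum_{i,j}(v_j^\top A_iv_j)^2\le\Gamma\sqrt{\eta^2+d/N}.$$

We prove it in Appendix C.1. Fix one call $\mathsf{CrossCheck}(w)$, and let $H^*=\nabla^2F(w)$.

**The random probes.** Let $e(y)=\partial_r\nabla F(y)-H^*y$. On the unit ball, $\|e\|\le\rho r/2$ and $\|\mathrm De\|\le\rho r$. By the divergence theorem, $d\,\mathbb E[e(y_s)y_s^\top]$ equals the average of $\mathrm De$ over the ball. Its norm is therefore at most $\rho r$.

We use Hoeffding's inequality in Hilbert space [15]: the average of $S$ independent centered vectors of norm at most $a$ has norm greater than $t$ with probability at most $2e^{-St^2/(2a^2)}$. Apply it in the Frobenius norm to the centered versions of $d\,y_sy_s^\top$ and $d\,e(y_s)y_s^\top$. With probability at least $1-\delta/E$,
$$W\succeq\frac S{2d}I,\qquad\Big\|\frac dS\sum_se(y_s)y_s^\top\Big\|\le2\rho r.$$
Assume this event. Then $\|\mathrm{LS}((e(y_s))_s)\|\le4\rho r=4K\mu$. Also, for every list $\xi$ and every vector $x$,
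$$\|\mathrm{LS}(\xi)^\top x\|^2\le\frac{2d}S\sum_s\langle x,\xi_s\rangle^2,\qquad\|\mathrm{LS}(\xi)\|_F^2\le\frac{2d}S\sum_s\|\xi_s\|^2.\tag{17}$$

**The pair $(H^*,\mathcal G^*)$ is always admissible.** For a unit vector $x$, (3), (4) and Minkowski's inequality give
$$\Big(\frac1m\sum_{i\in\mathcal G^*}\langle x,\xi_{i,s}\rangle^2\Big)^{1/2}\le\frac{\Delta/\sqrt\alpha+\Delta}r\le b,$$
which is (6).

By (5), the average of $\partial_rg_i(y_s)$ over $\mathcal G^*$ equals $H^*y_s+e(y_s)+e'_s$, where $\|e_s'\|\le d^{-1/10}\Delta/r$. The fit $\mathrm{LS}$ recovers $H^*$ exactly from the first term. By (17), $\|\mathrm{LS}(e')\|\le\sqrt2K\mu$. Since $4+\sqrt2\le6$, this proves (7).

Finally, $\|H^*v-\partial_{r_0}\widehat g(v)\|\le\rho r_0/2+\Delta/r_0\le2\mu$, which is (8). It follows that the returned matrix satisfies $\|\widehat H-H^*\|\le\gamma$.

**The number of tests.** Suppose that $N=\lceil dK^2\rceil$ directions $v_1,\dots,v_N$ are tested. Let $(H_j,\mathcal G_j)$ and $(H_j',\mathcal G_j')$ be the pairs that produced $v_j$. For $l<j$, (8) gives $\|(H_j-H_j')v_l\|\le4\mu$. Since $v_j$ is an eigenvector of $H_j-H_j'$ with eigenvalue exceeding $\gamma$ in absolute value,
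$$|\langle v_j,v_l\rangle|\le4\mu/\gamma\le1/K.$$

Let $\widetilde Z_i=\mathrm{LS}((\xi_{i,s})_s)$. The difference $Z_i-\widetilde Z_i$ does not depend on $i$, and $|\mathcal G_j|=|\mathcal G_j'|\ge3m/4$. So (7) gives
$$12K\mu=\gamma-12K\mu\le\frac4{3m}\sum_{i\in\mathcal G_j\triangle\mathcal G_j'}|v_j^\top\widetilde Z_iv_j|.\tag{18}$$

Let $\omega_i$ be the fraction of indices $j$ with $i\in\mathcal G_j\cup\mathcal G_j'$, and let $\omega_i'$ be the fraction with $i\in\mathcal G_j\cap\mathcal G_j'$. Averaging (6) over $j$ gives
$$\frac1m\sum_i\omega_i\,\xi_{i,s}\xi_{i,s}^\top\preceq2b^2I\quad\text{for all }s.$$
By (17), the matrices $A_i=\sqrt{\omega_i/m}\,\widetilde Z_i$ satisfy both hypotheses of Lemma 3 with $\Gamma=4db^2$. Moreover,
$$\frac1m\sum_{i:\,\omega_i>0}\frac{\omega_i-\omega_i'}{\omega_i}\le\frac1m\sum_i(1-\omega_i')\le2\alpha.$$
Average (18) over $j$, and apply the Cauchy–Schwarz inequality and Lemma 3. Since $\alpha b^2=4\mu^2/K^2$ and $d=K^5$,
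$$12K\mu\le\frac43\sqrt{2\alpha}\,\Big(\frac1N\sum_{i,j}(v_j^\top A_iv_j)^2\Big)^{1/2}\le\frac43\Big(2\alpha\cdot4db^2\cdot\frac{\sqrt2}K\Big)^{1/2}<9K\mu.$$
This is a contradiction. So each call makes fewer than $N$ tests and uses $O(S)$ rounds.

**The outer loop.** By smoothness and (3), a gradient step lowers $F$ by at least
$$\frac{\|\widehat g\|}{L_F}\Big(\frac{\|\widehat g\|}2-\Delta\Big)\ge\frac\Delta2\cdot\frac{\|\widehat g\|}{L_F}\ge\frac{3\Delta^2}{2L_F}.$$
At a curvature step we have $\|\nabla F\|\le4\Delta$, and the true curvature along the step is at most $-\gamma$. With step length $t=\gamma/\rho$ and $\gamma\ge8\mu$, the decrease is at least
$$-4\Delta t+\frac{\gamma t^2}2-\frac{\rho t^3}6=t\Big(\frac{\gamma^2}{3\rho}-4\Delta\Big)\ge\Delta t\ge\frac{\Delta^{3/2}}{\sqrt\rho}.$$
Hence there are at most $E$ calls and $O(L_F(F_0-F^*)/\Delta^2)$ gradient steps. A union bound over the calls gives failure probability at most $\delta$.

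Every step lowers $F$ by at least $\Delta/2$ times its length. By induction, all queries stay in the ball where (3)–(5) hold. At termination, $\|\nabla F\|\le4\Delta$ and $\lambda_{\min}(\nabla^2F)\ge-3\gamma$. This proves the first statement.

For the exhaustive search, test every point of a $1/2$-net of the unit sphere of size at most $5^d$. Return any symmetric $H$ that satisfies (8). Since $H^*$ also satisfies (8), we have $\|(H-H^*)v\|\le4\mu$ on the net, and so $\|H-H^*\|\le8\mu$. The analysis of the outer loop then applies with $\gamma=8\mu$. ∎

### C.1 Proof of Lemma 3

Let $\Sigma=\frac1N\sum_jv_jv_j^\top$, so that $\operatorname{tr}\Sigma=1$. Negative powers of $\Sigma$ are taken on its range. Put $B_i=\Sigma^{1/4}A_i$ and $Y_j=\Sigma^{-1/4}v_jv_j^\top$. In the Frobenius inner product, $\langle B_i,Y_j\rangle=v_j^\top A_iv_j$. The Cauchy–Schwarz inequality for the tensors $\sum_iB_i\otimes B_i$ and $\sum_jY_j\otimes Y_j$ gives
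$$\sum_{i,j}\langle B_i,Y_j\rangle^2\le\Big(\sum_{i,i'}\langle B_i,B_{i'}\rangle^2\Big)^{1/2}\Big(\sum_{j,l}\langle Y_j,Y_l\rangle^2\Big)^{1/2}.$$
By duality, the second hypothesis says that $\sum_i\langle X,A_i\rangle^2\le\Gamma\|X\|_F^2$ for every matrix $X$. Together with the first hypothesis, this gives
$$\sum_{i,i'}\langle B_i,B_{i'}\rangle^2=\sum_{i,i'}\langle\Sigma^{1/2}A_i,A_{i'}\rangle^2\le\Gamma\sum_i\operatorname{tr}(\Sigma A_iA_i^\top)\le\Gamma^2.$$

Next, $\langle Y_j,Y_l\rangle=(v_j^\top\Sigma^{-1/2}v_l)\langle v_j,v_l\rangle$. The terms with $j\ne l$ contribute at most
$$\eta^2\sum_{j,l}(v_j^\top\Sigma^{-1/2}v_l)^2=\eta^2N^2\operatorname{tr}\Sigma=\eta^2N^2.$$
The terms with $j=l$ contribute at most $\sum_jv_j^\top\Sigma^{-1}v_j\le Nd$. Combining these bounds and dividing by $N$ proves the lemma. ∎
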